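\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\low}{low}
\DeclareMathOperator{\high}{high}

\begin{document}

\title{Peak-Robust Committees in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With single-peaked preferences on a line, the peaks alone identify an alternative that no majority can overturn. We ask what remains of this guarantee in several dimensions. A committee of alternatives is \textit{$\eps$-peak-robust} if, at every preference profile consistent with the peaks, no challenger is preferred to the whole committee by more than a share $\eps$ of the voters. On every finite median space of dimension $d$, the committee size needed to withstand majorities lies between $\frac12(4/3)^d$ and $C^d$ for an absolute constant $C$, however many voters and alternatives there are. For fixed $d$, the size needed in the worst such space has exact order $\eps^{-1}\log^{2d-2}(1/\eps)$. For an arbitrary class of finite generalized single-peaked domains, we prove a dichotomy: either no bounded size suffices for any $\eps<1$, or a size polynomial in $1/\eps$ suffices for all $\eps$. A combinatorial \textit{compromise property} decides which case holds.
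\end{abstract}

\section{Introduction}

\subsection{Motivation}
Suppose that a society must settle several questions at once, and that its members report only their favorite alternatives. With one question and single-peaked preferences, these reports are enough to respect majority rule. The median peak loses to no rival, whatever the voters think of the alternatives below their peaks \citep{black}. \citet{ny} turn this feature into an axiom, \textit{peak-robustness}, and combine it with efficiency and insensitivity to outliers to characterize the median voter rule. They interpret the axiom as a robust version of a Condorcet committee, and they ask whether robustness can support median-type rules on broader domains.

Two obstacles appear as soon as there is a second question. A Condorcet winner need not exist, and the peaks leave many majority comparisons undetermined. On a square grid of any size, three voters can force a peak-robust rule to select every alternative (Section \ref{sec_robust}). We therefore let the selected set face a challenger as a whole, as in the theory of Condorcet winning sets. A committee is \textit{$\eps$-peak-robust} if no preference profile with the reported peaks has more than a share $\eps$ of the voters preferring the same challenger to every member. For a single member and $\eps=1/2$, this is the original axiom. Our question is when small committees of this kind exist, and how small they can be.

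We work with the finite generalized single-peaked domains of \citet{np}. An important subclass is formed by the domains on \textit{median spaces}, which include lines, trees and multidimensional grids.

Theorem \ref{thm_majority} is a median voter theorem for committees. On every median space of dimension $d$, one can choose at most $C^d$ alternatives from the peaks alone so that no majority prefers a challenger to all of them. No symmetry of the peak distribution is required, and the bound depends neither on the number of voters nor on the number of alternatives. Conversely, every such space has a peak profile that requires $\frac12(4/3)^d$ alternatives.

Theorem \ref{thm_rate} measures the cost of knowing only the peaks. With complete rankings, $O(1/\eps)$ alternatives hold every challenger to a share $\eps$. With peaks, the worst case over median spaces of a fixed dimension $d$ has order exactly $\eps^{-1}\log^{2d-2}(1/\eps)$. Each dimension after the first costs a factor $\log^2(1/\eps)$.

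Theorem \ref{thm_domain} drops the median assumption and characterizes the classes of generalized single-peaked domains that admit robust committees of bounded size. It implies that if bounded committees can always retain one percent of the voters against each challenger, then larger bounded committees can always retain ninety-nine percent.

Section \ref{sec_voting} sets up the model, and Section \ref{sec_robust} defines the robustness criteria. Section \ref{sec_main} states the theorems and shows that, on median spaces, the committees can also be made insensitive to outliers. Section \ref{sec_conclusion} treats budget division and lists open questions. The longer proofs are in the Appendix.

\subsection{Related literature}
Condorcet winning sets were introduced by \citet{els}. When all rankings are known, $O(1/\eps)$ alternatives suffice to hold each challenger to a share $\eps$ \citep{jmw}. Against majorities, \citet{six} show that six alternatives suffice, and \citet{five} reduce this to five. These arguments use the completeness of each ranking. A peak reveals only a partial order, and by Theorem \ref{thm_majority} no bound independent of the dimension survives. On a line, committees of evenly spaced peaks appear in the work of \citet{aziz} on local stability. Among recent papers, \citet{planar} study planar metric elections, where locations determine rankings; \citet{kms} study Condorcet winning sets of matchings under partial orders; and \citet{springham} study proportionality under incomplete spatial information. To our knowledge, the size of peak-robust committees in several dimensions has not been studied before.

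Mathematically, our problem is to pierce the segments that join the peaks to an unknown challenger. On a grid these segments are boxes. The closest results are the selection lemmas of \citet{ms}, which is exponential in the dimension, and of \citet{chazelle}, whose bound already contains the power $2d-2$ of a logarithm. Our construction for Theorem \ref{thm_rate} is modeled on the divide-and-conquer method of \citet{bentley}; \citet{clr} use a related recursion to label distances in two-dimensional median graphs. The arguments for boxes proceed one coordinate at a time. That route is closed here, because median spaces of bounded dimension need not embed isometrically in a product of boundedly many trees \citep{ch}. We replace coordinates by chains and antichains of properties.

In Theorems \ref{thm_majority} and \ref{thm_domain}, the passage from a random challenger to all challengers uses duality followed by a net, a scheme due to \citet{ak}. Theorem \ref{thm_domain} also relies on two theorems of \citet{hl} on abstract convexity.

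\section{Voting rules}\label{sec_voting}

\subsection{Generalized single-peaked domains}
A \textbf{property space} is a finite set $X$ of at least two alternatives together with a family $\mathcal H$ of nonempty proper subsets, called \textbf{properties}. The family is closed under complements, and any two alternatives are separated by some property. A pair $\{H,X\setminus H\}$ is an \textbf{issue}. The \textbf{segment} between $a$ and $b$ is
\[
[a,b]=\{y\in X\mid y\in H \text{ for every } H\in\mathcal H \text{ with } a,b\in H\}.
\]
A strict linear order $P_i$ on $X$ is \textbf{single-peaked} with peak $t_i$ if
\[
a\in[t_i,b] \text{ and } a\ne b\quad\Rightarrow\quad a\,P_i\,b.
\]
The set $\mathcal{SP}$ of these orders is the \textbf{generalized single-peaked domain} on $X$. There are $n\ge1$ voters, and $n$ may be even. For $P\in\mathcal{SP}^n$, write $\tau(P)=(t_1,\ldots,t_n)$. A \textbf{committee} is a nonempty subset of $X$, and a \textbf{rule} assigns a committee to each profile. All logarithms have base two.

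\subsection{Median spaces}
A property space is a \textbf{median space} if $[a,b]\cap[b,c]\cap[a,c]\ne\emptyset$ for all $a,b,c$. This intersection then has a single element $\med(a,b,c)$, which lies in exactly those properties that contain at least two of $a,b,c$.

Two properties \textbf{cross} if they intersect, their complements intersect, and neither contains the other. The \textbf{dimension} of $X$ is the largest number of pairwise crossing properties. A line or a tree, with the two sides of each edge as properties, is a median space of dimension one. A product of $d$ trees is a median space of dimension $d$. A product of $d$ lines gives the multidimensional single-peaked domain of \citet{bgs}.

Median spaces have the well-known \textbf{Helly property}: pairwise intersecting properties $H_1,\ldots,H_r$ have a common point. For $r\ge3$, choose by induction $y_i\in\bigcap_{j\ne i}H_j$ for $i=1,2,3$, and take $\med(y_1,y_2,y_3)$.

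\section{Robustness}\label{sec_robust}
Fix $\eps>0$. Our main criterion is the following.

\begin{itemize}
\item[] \textbf{$\eps$-peak-robustness}: A committee $S$ is $\eps$-peak-robust at $P$ if, for every $x\in X\setminus S$ and every $P'\in\mathcal{SP}^n$ with $\tau(P')=\tau(P)$,
\[
|\{i\mid x\,P'_i\,a\text{ for all }a\in S\}|\le\eps n.
\]
\end{itemize}

A rule is $\eps$-peak-robust if it always selects such a committee. Let $k(X,\eps)$ be the least $k$ such that every profile, with any number of voters, has an $\eps$-peak-robust committee of at most $k$ alternatives. The next lemma removes the unobserved preferences from the problem, and we use it throughout without further mention.

\begin{lemma}\label{lem_segment}
A committee $S$ is $\eps$-peak-robust at $P$ if and only if
\[
|\{i\mid S\cap[t_i,x]=\emptyset\}|\le\eps n\quad\text{for every }x\in X.
\]
\end{lemma}

\begin{proof}
The inequality is trivial for $x\in S$, so let $x\notin S$. If $a\in S\cap[t_i,x]$, then every single-peaked preference with peak $t_i$ ranks $a$ above $x$. This proves the if part.

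For the converse, list the issues so that those on which $t_i$ and $x$ agree come first. Let $P_i'$ compare two alternatives on the first issue that separates them, preferring the one on the side of $t_i$. If $a\in[t_i,b]$, then $a$ is on the side of $t_i$ on every issue separating $a$ from $b$. Hence $P'_i$ is single-peaked with peak $t_i$. An alternative outside $[t_i,x]$ differs from $x$ on an issue of the first group, so $P'_i$ ranks it below $x$. At $P'$, every voter with $S\cap[t_i,x]=\emptyset$ therefore prefers $x$ to all of $S$.
\end{proof}

The preferences in this proof are additive across issues. Thus $k(X,\eps)$ would not change if the planner knew that preferences were additive.

The axiom of \citet{ny} requires a rule to select every alternative that can defeat \emph{some} selected alternative at a profile with the same peaks. To see why we relax it, take $X=\{0,\ldots,M\}^2$ and the peaks $(0,0)$, $(M,0)$ and $(0,M)$. By the proof above, $x$ can defeat $a$ when $a$ lies in at most one of the three segments $[t_i,x]$. So $(0,0)$ can defeat every other alternative, $(M,M)$ can defeat $(0,0)$, and every other alternative can defeat $(M,M)$. The rule must select all of $X$.

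Quantiles give a first bound for the relaxed criterion. On a line, the order statistics of the peaks with ranks $\lceil jn/(k+1)\rceil$, $j=1,\ldots,k$, leave at most $n/(k+1)$ peaks strictly inside each gap. They form a $1/(k+1)$-peak-robust committee. On a product of $d$ lines, the product of these sets is $d/(k+1)$-peak-robust. This uses $(2d-1)^d$ alternatives against majorities and about $(d/\eps)^d$ in general, and it needs coordinates.

Our second criterion concerns outliers. Let $X$ be a median space and let $0\le q<n/2$ be an integer. Call a property \emph{dominant} if it contains the peaks of all but at most $q$ voters. Dominant properties intersect pairwise, so their intersection $W_q(P)$ is nonempty. We call it the \textbf{trimmed hull}; it is $X$ if no property is dominant. By the Helly property, each $y\in X$ has a \textbf{projection} $g(y)\in W_q(P)$ that lies in every property containing $y$ and meeting $W_q(P)$. This determines the side of $g(y)$ on every issue, so the projection is unique.

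\begin{itemize}
\item[] \textbf{$q$-tail invariance}: The committee selected at $P$ depends only on the multiset of projected peaks $g(t_1),\ldots,g(t_n)$.
\end{itemize}

A $q$-tail invariant rule is anonymous and peak-only. On a line with $q\ge1$, the set $W_q(P)$ is the outcome of a symmetric quantile rule of \citet{ny}, and the case $q=1$ of the axiom is their tail invariance.

\section{Main results}\label{sec_main}

We begin with majorities. In every median space, the required committee size is governed by the dimension.

\begin{theorem}\label{thm_majority}
There is an absolute constant $C$ such that every median space $X$ of dimension $d$ satisfies
\[
\tfrac12\,(4/3)^d\le k(X,\tfrac12)\le C^d.
\]
More generally, $k(X,\eps)\ge(1-\eps)(4/3)^d$ for every $\eps\in(0,1)$.
\end{theorem}

The proof builds coordinates that depend on the distribution of the voters and of a random challenger. Properties of probability about $2^{-i}$ can be arranged in about $d\,2^i$ chains. Such a chain matters only when both the voter and the challenger enter it, which has probability at most $4^{-i}$. Summing over $i$ shows that $O(d)$ bits describe, on average, an alternative between the two.

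Next we fix the dimension and let $\eps$ vary. The order $\eps^{-d}$ given by coordinatewise quantiles turns out to be far from optimal when $d\ge2$.

\begin{theorem}\label{thm_rate}
For every $d\ge1$ there are constants $c_d,C_d>0$ with the following properties for all $\eps\in(0,\frac12]$.
\begin{enumerate}
\item[(i)] Every median space $X$ of dimension $d$ satisfies
$k(X,\eps)\le C_d\,\eps^{-1}\log^{2d-2}(1/\eps)$.
\item[(ii)] Some product $X$ of $d$ binary trees satisfies
$k(X,\eps)\ge c_d\,\eps^{-1}\log^{2d-2}(1/\eps)$.
\end{enumerate}
\end{theorem}

The committee in part (i) is constructed explicitly. We repeatedly split the voters into groups of at most half the size, and at each split we solve a problem of one dimension less. The main step shows that any given challenger needs to be followed along only boundedly many branches of this recursion.

Outside median spaces, dimension no longer decides the matter. The unrestricted domain arises when the properties are the singletons and their complements. Its dimension is one, but $[t,x]=\{t,x\}$, so no bounded committee is robust. An even cycle with the half-circles as properties has a dimension that grows with its length, yet $O(1/\eps)$ quantiles around the cycle suffice. The deciding condition is that any two large groups contain subgroups with a common compromise.

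\begin{itemize}
\item[] \textbf{Compromise property}: A class $\mathcal C$ of property spaces has this property if for every $s$ there is $r=r(s)$ as follows. For all $X\in\mathcal C$ and all $t_1,\ldots,t_r,x_1,\ldots,x_r\in X$, with repetitions allowed, there are $I,J\subseteq\{1,\ldots,r\}$ of size $s$ such that
\[
\bigcap_{i\in I,\ j\in J}[t_i,x_j]\ne\emptyset.
\]
\end{itemize}

\begin{theorem}\label{thm_domain}
For a class $\mathcal C$ of property spaces, the following are equivalent.
\begin{enumerate}
\item[(i)] For some $\eps\in(0,1)$, the numbers $k(X,\eps)$, $X\in\mathcal C$, are bounded.
\item[(ii)] $\mathcal C$ has the compromise property.
\item[(iii)] There is a constant $C$ such that $k(X,\eps)\le C\eps^{-C}$ for all $X\in\mathcal C$ and all $\eps\in(0,1)$.
\end{enumerate}
\end{theorem}

By Theorems \ref{thm_majority} and \ref{thm_rate}, a class of median spaces meets these conditions exactly when its dimension is bounded.

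Finally, the two robustness criteria are compatible on median spaces.

\begin{proposition}\label{prop_tail}
Let $X$ be a median space of dimension $d$, let $\eps\in(0,1)$, and let $0\le q<n/2$ be an integer. There is a $q$-tail invariant and $(\eps+dq/n)$-peak-robust rule that always selects at most $k(X,\eps)$ alternatives, all of them in $W_q(P)$.
\end{proposition}

Applying this with $\eps/2$ and $q=\lfloor\eps n/(2d)\rfloor$ shows that the rate in Theorem \ref{thm_rate}(i) is attained by $q$-tail invariant rules.

\section{Concluding remarks}\label{sec_conclusion}
On median spaces of bounded dimension, the peaks carry enough information to choose a bounded committee that withstands every majority. We close with an application to a domain that is not median, and with the limits of our results.

\subsection{Budget division}
Suppose that $M\ge1$ units are divided among $d\ge2$ projects, and that each voter reports an ideal division. The alternatives form the set $B_{d,M}=\{y\in\mathbb Z_{\ge0}^d\mid\sum_jy_j=M\}$. The properties are the sets $\{y\mid y_j\ge c\}$, $c=1,\ldots,M$, and their complements. Single-peakedness means that a voter gains when spending on every project moves toward her ideal without passing it. For $d\ge3$ this is not a median space.

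\begin{proposition}\label{prop_budget}
For every $\eps\in(0,1)$, we have $k(B_{d,M},\eps)\le4^d\,k(\{0,\ldots,M\}^d,\eps)$.
\end{proposition}

Hence the upper bounds of Theorems \ref{thm_majority} and \ref{thm_rate} hold for budget division, with different constants, however finely the budget is divided.

\subsection{Open questions}
We have not optimized the constants. Our proof of Theorem \ref{thm_majority} gives $O(d^2\,2^{36d})$, and we do not know the best exponential base. The lower bound in Theorem \ref{thm_rate} uses branching trees, and we do not determine the exact power of the logarithm on products of lines. Our rules are not claimed to be strategy-proof or Pareto efficient. Lastly, Theorem \ref{thm_domain} covers the domains generated by property spaces, and a characterization for arbitrary preference domains is left open.

\begin{center}
\Large{{\bf Appendix}}
\end{center}

\appendix
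\numberwithin{lemma}{section}

\section{Omitted Proofs}
We start with a device that lets us ignore feasibility in median spaces. In a finite poset, the \emph{width} of a subset is the size of its largest antichain. By the theorem of \citet{dil50}, a subset of width $e$ can be partitioned into $e$ chains. A \emph{down-set} is a subset that contains everything below each of its elements. We say that a set $\sigma$ \emph{covers} a pair of sets $(u,v)$ if
\[
u\cap v\subseteq\sigma\subseteq u\cup v.
\]

Let $X$ be a median space of dimension $d$, and fix $o\in X$. Let $\mathcal H_o$ be the poset of properties that do not contain $o$, where $G$ is below $H$ if $G\supseteq H$. It contains one side of each issue. Represent $y\in X$ by the down-set $\hat y=\{H\in\mathcal H_o\mid y\in H\}$.

\begin{lemma}\label{lem_round}
Every $\hat y$ has width at most $d$. Moreover, for every $\sigma\subseteq\mathcal H_o$ there is $\rho(\sigma)\in X$ such that $\rho(\sigma)\in[t,x]$ whenever $\sigma$ covers $(\hat t,\hat x)$.
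\end{lemma}

\begin{proof}
Two incomparable members of $\hat y$ both contain $y$ and both omit $o$, so they cross. This bounds the width.

Let $a=\rho(\sigma)$ minimize the size of the symmetric difference $\hat a\triangle\sigma$. Suppose that $\sigma$ covers $(\hat t,\hat x)$, and put $b=\med(a,t,x)$. Where $\hat t$ and $\hat x$ agree, $\hat b$ agrees with them and hence with $\sigma$. Elsewhere $\hat b$ agrees with $\hat a$. Thus $\hat b\triangle\sigma\subseteq\hat a\triangle\sigma$, and minimality gives $a=b\in[t,x]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_majority}}
In this subsection $X$ is a median space of dimension $d$.

\begin{lemma}\label{lem_lottery}
Let $t$ and $x$ be independent random alternatives with distributions $\mu$ and $\nu$. There is a distribution $p$ on $X$ such that
\[
\mathbb E\log\frac1{p([t,x])}\le18d.
\]
\end{lemma}

\begin{proof}
Put $\lambda=(\mu+\nu)/2$, and call $\lambda(Z)$ the mass of $Z\subseteq X$. Then
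\begin{equation}\label{eq_square}
\Pr[t\in Z\text{ and }x\in Z]=\mu(Z)\nu(Z)\le\lambda(Z)^2.
\end{equation}
By the Helly property, we can choose $o$ in all properties of mass greater than $1/2$. Every member of $\mathcal H_o$ then has mass at most $1/2$. For $i\ge1$, let class $i$ consist of the members with mass in $(2^{-i-1},2^{-i}]$. By Lemma \ref{lem_round}, each alternative lies in at most $d$ members of any antichain, so the masses in an antichain sum to at most $d$. Hence class $i$ can be partitioned into at most $d\,2^{i+1}$ chains.

\medskip\noindent\underline{\textit{One chain}}:
Let $c$ be a chain $H_1\supset\cdots\supset H_r$ of class $i$. The \emph{position} of $y$ is the number of members of $c$ that contain $y$. The mass of a set of positions is the mass of the alternatives that have those positions. Build a binary search tree on $\{1,\ldots,r\}$ by placing a weighted median at the root, so that each side has at most half of the mass, and recursing on both sides. The root has depth $0$. There are at most $2^h$ nodes of depth $h$, and the subtree of each has mass at most $2^{-i-h}$.

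Let $j_c(t,x)=0$ if $t$ or $x$ has position $0$. Otherwise, let $j_c(t,x)$ be the lowest common ancestor of the two positions. In both cases $j_c(t,x)$ lies weakly between the two positions. By \eqref{eq_square},
\[
\Pr[\,j_c(t,x)\text{ is a node of depth at least }h\,]\le2^h4^{-i-h}=4^{-i}2^{-h}.
\]
Define $w_c(0)=1-4^{-i}$, and $w_c(j)=4^{-i}2^{-2h-1}$ for a node $j$ of depth $h$. These weights sum to at most one. Since $\log\frac1{1-z}\le2z$ for $0\le z\le\frac12$,
\[
\mathbb E\log\frac1{w_c(j_c(t,x))}\le2\cdot4^{-i}+(2i+1)4^{-i}+2\sum_{h\ge1}4^{-i}2^{-h}=(2i+5)4^{-i}.
\]

\medskip\noindent\underline{\textit{All chains}}:
Independently for each chain $c$, draw an index from a distribution that is pointwise at least $w_c$. If the index is $j$, put the members $H_1,\ldots,H_j$ of $c$ into a set $\sigma$. Let $p$ be the distribution of $\rho(\sigma)$.

Take $t$ and $x$ in the supports of $\mu$ and $\nu$. Neither lies in a property of mass zero. So if the index of every chain $c$ equals $j_c(t,x)$, then $\sigma$ covers $(\hat t,\hat x)$. Hence $p([t,x])\ge\prod_cw_c(j_c(t,x))$, and
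\[
\mathbb E\log\frac1{p([t,x])}\le\sum_{i\ge1}d\,2^{i+1}(2i+5)4^{-i}=18d.\qedhere
\]
\end{proof}

A family of sets \emph{shatters} $A$ if every subset of $A$ is the intersection of $A$ with a member of the family. Its \emph{VC dimension} is the largest size of a shattered set.

\begin{lemma}\label{lem_vc}
The segments of $X$ have VC dimension at most $2d$.
\end{lemma}

\begin{proof}
Let $A=\{a_1,\ldots,a_r\}$ be shattered, with $r\ge3$. Some segment contains $A\setminus\{a_i\}$ but not $a_i$, so some property does too. Its complement $H_i$ satisfies $H_i\cap A=\{a_i\}$. Some segment $[t,x]$ contains all of $A$. Each $H_i$ contains $t$ or $x$, since otherwise it would be disjoint from $[t,x]$. If $H_i$ and $H_j$ both contain $t$, then they cross, as witnessed by $t$, $a_i$, $a_j$ and a third point of $A$. The same holds for $x$. Hence $r\le2d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_majority}]
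We first prove the upper bound. Let $\mu$ be the empirical distribution of the peaks. Consider
\[
\Phi(p,\nu)=\sum_{t,x}\mu(t)\nu(x)\log\frac1{p([t,x])},
\]
where $\nu$ ranges over all distributions on $X$, and $p$ over those with $p(a)\ge1/(2|X|)$ for all $a$. This function is continuous, convex in $p$ and linear in $\nu$. Averaging the distribution of Lemma \ref{lem_lottery} with the uniform one gives $\min_p\Phi(p,\nu)\le18d+1$ for each $\nu$. By the minimax theorem, a single $p$ satisfies
\[
\frac1n\sum_i\log\frac1{p([t_i,x])}\le18d+1\quad\text{for every }x\in X.
\]
Put $\delta=2^{-36d-2}$. By Markov's inequality, for each $x$ at most half of the voters have $p([t_i,x])<\delta$.

The net theorem of \citet{hw} states that, for a distribution on a finite set and a family of VC dimension at most $v$, some set of $O((v/\delta)\log(v/\delta))$ points meets every member of probability at least $\delta$. By Lemma \ref{lem_vc}, we obtain a $\frac12$-peak-robust committee of size $O(d^2\,2^{36d})$.

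For the lower bound, take pairwise crossing properties $H_1,\ldots,H_d$. By the Helly property, each $u\in\{0,1\}^d$ has an alternative $y_u$ that lies in $H_j$ exactly when $u_j=1$. Place one voter at each $y_u$, and let $u,v$ be independent and uniform. An alternative $a$ lies in $[y_u,y_v]$ only if, for each $j$, it is on the same side of $H_j$ as $y_u$ or as $y_v$. This has probability $(3/4)^d$. An $\eps$-peak-robust committee $S$ meets $[y_u,y_v]$ with probability at least $1-\eps$. Hence $|S|(3/4)^d\ge1-\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{thm_rate}}
We recall the lattice of maximum antichains \citep{dil60}. Call an antichain of size $e$ an $e$-antichain. Suppose that $e$ disjoint chains are given, and that two $e$-antichains $Q,Q'$ each have one element on every chain. Taking the lower of the two elements on each chain gives an $e$-antichain $Q\wedge Q'$. Indeed, if one chosen element, say from $Q$, were below the element chosen on another chain, it would be below the element of $Q$ on that chain. By symmetry, the higher elements also form an $e$-antichain.

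If a subset $Y$ of a poset has width exactly $e$, apply this to a partition of $Y$ into $e$ chains. It follows that $Y$ has a unique lowest $e$-antichain $\low(Y)$, each of whose elements is weakly below some element of every $e$-antichain of $Y$. Likewise it has a unique highest one, $\high(Y)$. We use two immediate consequences.
\begin{enumerate}
\item[(A1)] If a down-set $Y'$ of $Y$ has width $e$, then $\low(Y)\subseteq Y'$ and $\low(Y')=\low(Y)$.
\item[(A2)] If $K$ is a down-set and $Y\setminus K$ has width $e$, then $\high(Y)\cap K=\emptyset$.
\end{enumerate}

The next lemma is the core of the upper bound. The induction lowers the width of the voters, while the challenger keeps width at most $d$.

\begin{lemma}\label{lem_recursion}
Fix integers $d,L\ge1$ and a real number $b>0$. Let $1\le e\le d$, and let $T$ be a list of down-sets of width at most $e$ in a finite poset $\Omega$, with $e!\,|T|\le2^Lb$. There is a family $\Sigma$ of at most $e!\,L^{e-1}|T|/b$ subsets of $\Omega$ such that, for every down-set $x$ of width at most $d$, the number of entries $t$ of $T$ for which no member of $\Sigma$ covers $(t,x)$ is at most $2^{(d+1)e}L^{e-1}b$.
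\end{lemma}

\begin{proof}
We use induction on $e$.

\medskip\noindent\underline{\textit{The case $e=1$}}:
The down-sets that are chains form a tree with root $\emptyset$, in which the parent of a node is obtained by deleting its top element. Place each entry of $T$ at its node. While more than $b$ entries remain, mark a deepest node whose remaining subtree carries more than $b$ entries, and remove that subtree. Let $\Sigma$ be the set of marked nodes. Then $|\Sigma|\le|T|/b$, and each component of the original tree minus $\Sigma$ carries at most $b$ entries.

Given $x$, consider the inclusion-maximal nodes contained in $x$. There are at most $d$ of them, since distinct ones have incomparable top elements. For an entry $t$, the node $t\cap x$ is contained in one of these nodes, say $c$, and $t\cap c=t\cap x$. Every node on the tree path from $t$ to $c$ contains $t\cap c$ and is contained in $t$ or in $c$. It therefore covers $(t,x)$. So an uncovered entry lies in the same component as one of at most $d$ nodes. There are at most $db\le2^{d+1}b$ such entries.

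\medskip\noindent\underline{\textit{Splitting the list}}:
Let $e\ge2$. We build a tree of sublists, called \emph{groups}, with root $T$. A group $A$ is \emph{large} if $|A|>b$, and only large groups are split. For a large group $A$, choose a down-set $K=K_A$ that is inclusion-maximal among those contained in at least half of the entries of $A$. The children of $A$ are:
\begin{itemize}
\item the group $A_0$ of entries that do not contain $K$;
\item for each $e$-antichain $Q$ of $\Omega\setminus K$, the group $A_Q$ of entries $t\supseteq K$ such that $t\setminus K$ has width $e$ and $\low(t\setminus K)=Q$.
\end{itemize}
The children are disjoint, and some entries may belong to none of them. We have $|A_0|\le|A|/2$. All entries of $A_Q$ contain the down-set generated by $K\cup Q$, so $|A_Q|<|A|/2$ by the maximality of $K$. Since $|T|\le2^Lb$, large groups occur only at depths $0,\ldots,L-1$.

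\medskip\noindent\underline{\textit{Construction of $\Sigma$}}:
Let $t$ be any entry of a large group $A$, and write $K=K_A$. If $t\setminus K$ has width less than $e$, call it the only \emph{shadow} of $t$. Otherwise $t$ has $e$ shadows, each obtained from $t\setminus K$ by deleting one element of $\low(t\setminus K)$ and everything above that element. Shadows are down-sets of $\Omega\setminus K$, and by (A1) they have width at most $e-1$. Every down-set of $t\setminus K$ of width less than $e$ is contained in a shadow of $t$, because it cannot contain a whole $e$-antichain.

The list of shadows of the entries of $A$ has length at most $e|A|$, and $(e-1)!\,e|A|\le2^Lb$. The induction hypothesis in $\Omega\setminus K$ gives at most $e!\,L^{e-2}|A|/b$ sets $\sigma$. Put each $K\cup\sigma$ into $\Sigma$. The sizes of all large groups sum to at most $L|T|$, so $|\Sigma|\le e!\,L^{e-1}|T|/b$.

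\medskip\noindent\underline{\textit{Settled entries}}:
Fix $x$. An entry $t$ of a large group $A$ is \emph{settled in $A$} if $K\subseteq t\cup x$ and $(t\cap x)\setminus K$ has width less than $e$. In that case, choose a shadow $t^*$ of $t$ that contains $(t\cap x)\setminus K$. If $\sigma$ covers $(t^*,x\setminus K)$, then $K\cup\sigma$ covers $(t,x)$. The set $x\setminus K$ is a down-set of $\Omega\setminus K$ of width at most $d$. By induction, at most
\[
\Gamma=2^{(d+1)(e-1)}L^{e-2}b
\]
of the entries settled in $A$ are uncovered.

\medskip\noindent\underline{\textit{Unsettled entries}}:
Fix a partition of $x$ into at most $d$ chains. If $t\cap x$ has width $e$, the \emph{type} of $t$ is the set of the $e$ chains that meet $\high(t\cap x)$. Otherwise the type of $t$ is empty. There are at most $2^d$ types, and the type of an entry does not depend on the group. We claim that, in each large group $A$, all unsettled entries of a given type belong to a single child.

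We need the following observation.
\begin{enumerate}
\item[($*$)] Let $t\supseteq K$ be an entry and let $y$ be a down-set. If $(t\cap y)\setminus K$ contains an $e$-antichain $R$, then $y\supseteq K$.
\end{enumerate}
Indeed, an element of $K\setminus y$ cannot be below an element of $R$, since $y$ is a down-set. It cannot be above one, since $K$ is a down-set. Together with $R$, it would form an antichain of size $e+1$ in $t$.

If the type is empty, every entry of that type containing $K$ is settled. If $K\not\subseteq x$, the same is true for every type, by ($*$) with $y=x$. In these cases the unsettled entries of the type all lie in $A_0$.

Now suppose that $K\subseteq x$, and let $t,t'$ be unsettled entries of the same nonempty type, possibly equal. Both $(t\cap x)\setminus K$ and $(t'\cap x)\setminus K$ have width $e$. By (A2), the antichains $\high(t\cap x)$ and $\high(t'\cap x)$ avoid $K$. They lie on the same $e$ chains of $x$, so we can form
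\[
R=\high(t\cap x)\wedge\high(t'\cap x).
\]
This $e$-antichain avoids $K$, and it lies in $t\cap t'$ because $t$ and $t'$ are down-sets. By ($*$), either both of $t,t'$ contain $K$ or neither does. If neither does, both lie in $A_0$. If both do, then $(t\cap t')\setminus K$ is a down-set of width $e$ in both $t\setminus K$ and $t'\setminus K$. By (A1), $\low(t\setminus K)=\low(t'\setminus K)$, so $t$ and $t'$ lie in the same child $A_Q$. This proves the claim.

For each type, follow its unsettled entries down from the root. By the claim, this traces a single path, which contains at most $L$ large groups. Every entry of the type is settled in one of these groups, or lies in a final group of size at most $b$. The total number of uncovered entries is therefore at most
\[
2^d(L\Gamma+b)\le2^{d+1}L\Gamma=2^{(d+1)e}L^{e-1}b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_rate}]
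For part (i), put $D=2^{d(d+1)}$, and let $L$ be the least positive integer with $2^L\ge d!\,DL^{d-1}/\eps$. Then $L$ is at most $\log(1/\eps)$ times a constant depending on $d$. Fix any $o\in X$, and apply Lemma \ref{lem_recursion} with
\[
\Omega=\mathcal H_o,\qquad T=(\hat t_1,\ldots,\hat t_n),\qquad e=d,\qquad b=\frac{\eps n}{DL^{d-1}}.
\]
Its hypotheses hold by Lemma \ref{lem_round} and the choice of $L$. For every $x\in X$, at most $\eps n$ of the pairs $(\hat t_i,\hat x)$ are uncovered. Hence $\{\rho(\sigma)\mid\sigma\in\Sigma\}$ is $\eps$-peak-robust. Its size is at most $d!\,DL^{2d-2}/\eps$.

For part (ii), we may assume $\eps\le2^{-d-1}$, since larger values are handled by decreasing $c_d$. Put
\[
\pi_\ell=\binom{\ell+d-1}{d-1}2^{-\ell-d},
\]
and let $\ell\ge0$ be the largest integer with $\pi_\ell\ge2\eps$. Let $X$ be the product of $d$ complete binary trees with leaves at depth $\ell+1$. Segments in $X$ are products of paths. Place one voter at each $d$-tuple of leaves, and let $t,x$ be independent uniform $d$-tuples of leaves.

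Let $G_j$ be the depth of the lowest common ancestor of the $j$-th coordinates of $t$ and $x$. For $0\le g\le\ell$, we have $\Pr[G_j=g]=2^{-g-1}$, and this remains true conditionally on $t$ or on $x$. Thus the event $E=\{\sum_jG_j=\ell\}$ has probability $\pi_\ell$.

Fix $a\in X$, let $h_j$ be the depth of its $j$-th coordinate, and write $\sum_jh_j=\ell+r$. That coordinate lies on the $j$-th path of $[t,x]$ only if $G_j\le h_j$ and its subtree contains an end of the path. The probability that it lies on the path and $G_j=g$ is therefore zero for $g>h_j$, and at most $2\cdot2^{-h_j}2^{-g-1}$ for $g\le\min\{h_j,\ell\}$. If $r<0$, then $a\notin[t,x]$ on $E$. Otherwise, at most $\binom{r+d-1}{d-1}\le2^{r+d-1}$ vectors $(g_j)$ satisfy $g_j\le h_j$ and $\sum_jg_j=\ell$. The coordinates are independent, so
\[
\Pr[E\text{ and }a\in[t,x]]\le2^{r+d-1}\,2^{-2\ell-r}=2^{d-1}4^{-\ell}.
\]
If $S$ is $\eps$-peak-robust, then with probability at least $\pi_\ell-\eps\ge\eps$, the event $E$ occurs and $S$ meets $[t,x]$. Hence $|S|\ge2^{1-d}\eps\,4^\ell$.

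Finally, $\pi_{\ell+1}<2\eps$ means that $2^{\ell+d+2}>\binom{\ell+d}{d-1}/\eps$. This gives $\ell+d+2>\log(1/\eps)$, and then $2^\ell\ge c\,\eps^{-1}\log^{d-1}(1/\eps)$ for some $c>0$ depending only on $d$. Part (ii) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm_domain}}
A finite \emph{convexity space} is a finite set with a family of \emph{convex} subsets that is closed under intersection and includes the empty set and the whole set. The convex hull of a set is the smallest convex set containing it. The \emph{Radon number} is at most $R$ if every set of at least $R$ points can be split into two parts with intersecting convex hulls.

We use the following results of \citet{hl}: Theorem 1.1, with the polynomial bound recorded after Lemma 3.1, and Theorem 1.2, in the numbering of the arXiv version. For each $R\ge3$ there are an integer $m\ge2$ and constants $c_0,C_0>0$ such that the following hold in every finite convexity space of Radon number at most $R$.
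\begin{enumerate}
\item[(H1)] Consider $N\ge m$ convex sets. If a share at least $\alpha\in(0,1)$ of their $m$-element subfamilies have a common point, then some point lies in at least $c_0\alpha^{C_0}N$ of the sets.
\item[(H2)] Suppose that nonnegative weights on the points have total $w$ and give weight at least one to each member of a family of convex sets. Then some set of at most $C_0w^{C_0}$ points meets every member.
\end{enumerate}
If the Radon number is at most $R-2$, then (H1) also applies to long lists with repetitions.\footnote{Adjoin new points $1,\ldots,N$. Call a set convex if its old part is convex and its new part is empty, a singleton, or all of $\{1,\ldots,N\}$. Any $R$ points include $R-2$ old points or three new ones, so the Radon number is at most $R$. Adding the point $j$ to the $j$-th set of the list makes the sets distinct, and it changes no intersection of two or more of them.} Approximating a distribution by such lists gives the following form.
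\begin{enumerate}
\item[(H1$'$)] If $m$ independent copies of a random convex set have a common point with probability at least $\alpha>0$, then some point lies in the random set with probability at least $c_0(\alpha/2)^{C_0}$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm_domain}]
Clearly (iii) implies (i).

\medskip\noindent\underline{\textit{(i) implies (ii)}}:
Suppose that $k(X,\eps)\le k$ for all $X\in\mathcal C$. Given $t_1,\ldots,t_r,x_1,\ldots,x_r$, take an $\eps$-peak-robust committee of size at most $k$ for the peaks $t_1,\ldots,t_r$. It meets $[t_i,x_j]$ for at least $(1-\eps)r^2$ pairs $(i,j)$. So one of its members lies in $[t_i,x_j]$ for at least $\gamma r^2$ pairs, where $\gamma=(1-\eps)/k$. By \citet{kst}, any set of at least $\gamma r^2$ pairs contains a product $I\times J$ with $|I|=|J|=s$, once $r$ is large in terms of $s$ and $\gamma$.

\medskip\noindent\underline{\textit{(ii) implies (iii)}}:
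Let $X\in\mathcal C$, and take as convex sets $X$ and all intersections of properties. The convex hull of two points is their segment. Any $2r(2)$ distinct points can be divided into two lists, and the compromise property then gives two disjoint pairs with intersecting segments. So the Radon number is at most $2r(2)$. Take $m,c_0,C_0$ for $R=2r(2)+2$, and put $r=r(m)$. These numbers depend only on $\mathcal C$.

Let $\mu$ be the empirical distribution of the peaks, let $\nu$ be any distribution on $X$, and put $\eta=\eps/2$. Consider a set $E\subseteq X\times X$ with $(\mu\otimes\nu)(E)\ge\eta$. Draw $y_1,\ldots,y_r$ from $\mu$ and $x_1,\ldots,x_r$ from $\nu$, all independently. By two applications of Jensen's inequality, all $r^2$ pairs $(y_i,x_j)$ lie in $E$ with probability at least $\eta^{r^2}$. In that event, the compromise property gives sets $I,J$ of size $m$. Matching $I$ with $J$ in increasing order gives $m$ pairs in $E$ whose segments have a common point.

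There are at most $4^r$ choices of $(I,J)$, and for each fixed choice the matched pairs are independent draws from $\mu\otimes\nu$. Hence, with probability at least $\alpha=4^{-r}\eta^{r^2}$, $m$ independent draws all lie in $E$ and their segments have a common point. The same lower bound holds for draws conditioned to lie in $E$. By (H1$'$), some alternative lies in the segments of a subset of $E$ of probability at least $\beta=c_0(\alpha/2)^{C_0}\eta$.

Apply this repeatedly, with $E$ the set of pairs whose segments have not yet been met. After at most $k_0=\lceil1/\beta\rceil$ steps, we have a set $S$ with
\[
(\mu\otimes\nu)\{(t,x)\mid S\cap[t,x]=\emptyset\}\le\eta.
\]
Since $\nu$ was arbitrary, the minimax theorem gives a random set $S$ of size at most $k_0$ such that
\[
\frac1n\sum_i\Pr[S\cap[t_i,x]=\emptyset]\le\eta\quad\text{for every }x\in X.
\]
Let $\mathcal F$ be the family of segments that $S$ meets with probability at least $1/2$. For each $x$, at most $2\eta n=\eps n$ voters have $[t_i,x]\notin\mathcal F$. The weights $2\Pr[a\in S]$, $a\in X$, have total at most $2k_0$ and give weight at least one to each member of $\mathcal F$. By (H2), some set of at most $C_0(2k_0)^{C_0}$ alternatives meets every member of $\mathcal F$. This committee is $\eps$-peak-robust, and its size is bounded by a polynomial in $1/\eps$ that depends only on $\mathcal C$.
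\end{proof}

\subsection{Proof of Proposition \ref{prop_tail}}
\begin{proof}
Write $W=W_q(P)$. We first show that the projected peaks determine $W$. Suppose that a property $H$ contains all projected peaks and that $X\setminus H$ meets $W$. A peak in $X\setminus H$ would be projected into $X\setminus H$, so $H$ contains all peaks. Then $H$ is dominant and $W\subseteq H$, a contradiction. Conversely, every dominant property contains all projected peaks. So $W$ is the intersection of the properties that contain all projected peaks.

For every multiset of $n$ alternatives, fix a committee of size at most $k(X,\eps)$ that is $\eps$-peak-robust when these are the peaks. At $P$, let $S$ be the committee fixed for the projected peaks, and select $S\cap W$. This choice is $q$-tail invariant.

Fix $x\in X$. For all but at most $\eps n$ voters $i$, there is $a\in S\cap[g(t_i),g(x)]$. This segment lies in $W$, so $a$ is selected. In particular, $S\cap W\ne\emptyset$. If $a\notin[t_i,x]$, then some property $H$ contains $t_i$ and $x$ but not $a$. This property is disjoint from $W$, since otherwise it would contain $g(t_i)$ and $g(x)$, and hence $a$.

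It remains to count the voters whose peaks lie in a property that contains $x$ and is disjoint from $W$. The inclusion-maximal properties of this kind cross pairwise, so there are at most $d$ of them. By the Helly property, each is disjoint from some dominant property, and so contains the peaks of at most $q$ voters. Therefore $S\cap W$ misses $[t_i,x]$ for at most $\eps n+dq$ voters.
\end{proof}

\subsection{Proof of Proposition \ref{prop_budget}}
\begin{proof}
The segment between two divisions $u$ and $v$ consists of the divisions in the box that they span. It suffices to replace each $z\in\{0,\ldots,M\}^d$ by at most $4^d$ divisions, so that every such box containing $z$ contains one of them.

Let $\Delta=M-\sum_jz_j$. If $\Delta=0$, keep $z$. Otherwise, consider the $\binom{2d-1}{d}\le4^d$ vectors $w\in\mathbb Z^d_{\ge0}$ with $\sum_jw_j=d$. The coordinates of $z+(\Delta/d)w$ sum to $M$. Round each coordinate up or down so as to preserve the sum, and keep the result if it is nonnegative.

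Suppose that $z$ lies in the box spanned by divisions $u$ and $v$, and that $\Delta>0$. Since $z_j$ lies between $u_j$ and $v_j$, the room above it in the box is
\[
s_j=\max\{u_j,v_j\}-z_j=\max\{u_j-z_j,0\}+\max\{v_j-z_j,0\}.
\]
Thus $\sum_js_j\ge2\Delta$, and $\sum_j\lfloor ds_j/\Delta\rfloor\ge d$. So one of our vectors $w$ satisfies $(\Delta/d)w_j\le s_j$ for all $j$. The point $z+(\Delta/d)w$ lies in the box. Its rounding does too, because the box has integer corners. The case $\Delta<0$ is symmetric, using the room below $z$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon and Kleitman(1992)]{ak} Alon, N. and D. J. Kleitman (1992). Piercing convex sets and the Hadwiger--Debrunner $(p,q)$-problem. \textit{Advances in Mathematics} 96, 103--112.

\bibitem[Aziz et al.(2017)]{aziz} Aziz, H., E. Elkind, P. Faliszewski, M. Lackner, and P. Skowron (2017). The Condorcet principle for multiwinner elections: From shortlisting to proportionality. \textit{Proceedings of IJCAI}.

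\bibitem[Barber\`a et al.(1993)]{bgs} Barber\`a, S., F. Gul, and E. Stacchetti (1993). Generalized median voter schemes and committees. \textit{Journal of Economic Theory} 61, 262--289.

\bibitem[Bentley(1980)]{bentley} Bentley, J. L. (1980). Multidimensional divide-and-conquer. \textit{Communications of the ACM} 23, 214--229.

\bibitem[Black(1948)]{black} Black, D. (1948). On the rationale of group decision-making. \textit{Journal of Political Economy} 56, 23--34.

\bibitem[Charikar et al.(2025)]{six} Charikar, M., A. Lassota, P. Ramakrishnan, A. Vetta, and K. Wang (2025). Six candidates suffice to win a voter majority. \textit{Proceedings of STOC}. arXiv:2411.03390.

\bibitem[Chazelle et al.(1994)]{chazelle} Chazelle, B., H. Edelsbrunner, L. Guibas, J. Hershberger, R. Seidel, and M. Sharir (1994). Selecting heavily covered points. \textit{SIAM Journal on Computing} 23, 1138--1151.

\bibitem[Chepoi and Hagen(2013)]{ch} Chepoi, V. and M. F. Hagen (2013). On embeddings of CAT(0) cube complexes into products of trees via colouring hyperplanes. \textit{Journal of Combinatorial Theory, Series B} 103. arXiv:1107.0863.

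\bibitem[Chepoi et al.(2021)]{clr} Chepoi, V., A. Labourel, and S. Ratel (2021). Distance and routing labeling schemes for cube-free median graphs. \textit{Algorithmica} 83. arXiv:1809.10508.

\bibitem[de Azevedo and Hennebelle(2026)]{planar} de Azevedo, G. and U. Hennebelle (2026). Condorcet-winning sets and peer selection in planar metric elections. arXiv:2608.27653.

\bibitem[Dilworth(1950)]{dil50} Dilworth, R. P. (1950). A decomposition theorem for partially ordered sets. \textit{Annals of Mathematics} 51, 161--166.

\bibitem[Dilworth(1960)]{dil60} Dilworth, R. P. (1960). Some combinatorial problems on partially ordered sets. \textit{Proceedings of Symposia in Applied Mathematics} 10, 85--90.

\bibitem[Elkind et al.(2015)]{els} Elkind, E., J. Lang, and A. Saffidine (2015). Condorcet winning sets. \textit{Social Choice and Welfare} 44, 493--517.

\bibitem[Haussler and Welzl(1987)]{hw} Haussler, D. and E. Welzl (1987). $\eps$-nets and simplex range queries. \textit{Discrete \& Computational Geometry} 2, 127--151.

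\bibitem[Holmsen and Lee(2021)]{hl} Holmsen, A. F. and D.-G. Lee (2021). Radon numbers and the fractional Helly theorem. \textit{Israel Journal of Mathematics} 241. arXiv:1903.01068.

\bibitem[Jiang et al.(2020)]{jmw} Jiang, Z., K. Munagala, and K. Wang (2020). Approximately stable committee selection. \textit{Proceedings of STOC}.

\bibitem[Kavitha et al.(2026)]{kms} Kavitha, T., J. Matuschke, and U. Schmidt-Kraepelin (2026). Condorcet dimension and Pareto optimality for matchings and beyond. arXiv:2602.16289.

\bibitem[K\H{o}v\'ari et al.(1954)]{kst} K\H{o}v\'ari, T., V. T. S\'os, and P. Tur\'an (1954). On a problem of K. Zarankiewicz. \textit{Colloquium Mathematicum} 3, 50--57.

\bibitem[Magazinov and Sober\'on(2015)]{ms} Magazinov, A. and P. Sober\'on (2015). Positive-fraction intersection results and variations of weak epsilon-nets. arXiv:1506.02191.

\bibitem[Nakada and Yoshimura(2026)]{ny} Nakada, S. and T. Yoshimura (2026). Peak-robust voting rules. arXiv:2606.25798.

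\bibitem[Nehring and Puppe(2007)]{np} Nehring, K. and C. Puppe (2007). The structure of strategy-proof social choice, Part I: General characterization and possibility results on median spaces. \textit{Journal of Economic Theory} 135, 269--305.

\bibitem[Song et al.(2025)]{five} Song, H., T. Nguyen, and Y.-S. Lin (2025). A few good choices. arXiv:2506.22133.

\bibitem[Springham et al.(2026)]{springham} Springham, D., E. Elkind, B. de Keijzer, and M. Polukarov (2026). Multiwinner voting with spatial preferences under incomplete information. arXiv:2607.01036.

\end{thebibliography}

\end{document}
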